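# Safe Portfolio Compression with Unknown Endowments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portfolio compression cancels cycles of debt, and in doing so it can push a solvent bank into default. We call a compression *safe* if it creates no new default for any endowments, negative ones included. We ask which compressions are safe under priority-proportional clearing with default costs.

Suppose that each bank's recovery rates, $\alpha$ on its endowment and $\beta$ on its claims, satisfy $0<\alpha\le\beta$ or $\beta=0$. We characterize safety by a condition on single liabilities that can be checked in polynomial time. Under proportional clearing the safe compressions form a polytope, so a linear program finds a largest one. With two priority groups per bank, finding a largest one is NP-hard to approximate within $2^n$, for $n$ banks. Recognizing safe compressions becomes coNP-hard if the assumption on the rates is dropped, or if only nonnegative endowments count.

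Finally, consider directed Erdős–Rényi markets with bounded liabilities, proportional clearing, $\beta$ bounded away from $1$, and arc probability between a large multiple of $(\log n)/n$ and $1/2$. With high probability, our linear program returns a single compression that minimizes the number of defaults for all nonnegative endowments at once.

## 1 Introduction

Since the 2008 crisis, regulators have urged participants in derivatives markets to shrink their gross positions. Portfolio compression does this by reducing all debts along a cycle by the same amount. The same operation is used to net invoices between companies. Net positions do not change, but the operation can still do harm. A cancelled claim is in effect paid in full, so if the debtor later fails, its other creditors bear a larger share of the loss.

Csáji, Mateiu, Popa and Schlotter [5] study how to choose a compression so that few banks default. Their algorithms take the endowments as input. Their real-world data, from the Romanian netting system, contain no endowments, so they draw them at random. The operator of such a system has the same difficulty: it sees who owes what, but not what each participant will own when the debts fall due. We study what such an operator can guarantee.

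### 1.1 Related Work

The relevant literature falls into three groups.

**Clearing with default costs and priorities.** Eisenberg and Noe [7] introduced proportional clearing, and Rogers and Veraart [11] added default costs. Kanellopoulos et al. [8] study priority-proportional payments. Besting et al. [3] and Csáji et al. [5] compute the maximal clearing vector of that model in polynomial time. Besting et al. also show that, without default costs, clearing vectors differ by circulations. We use the composition property of payment rules, which comes from the theory of rationing [10, 15].

**Optimization of compression.** D'Errico and Roukny [6] maximize the amount of debt cancelled. Amini and Feinstein [1] optimize systemic risk under a given shock model and prove NP-hardness of a general compression problem. They also note that compression acts like a senior tranche, an idea that underlies our criterion. For known endowments, Csáji et al. [5] show that minimizing the number of defaults is NP-hard and give a mixed integer program for it.

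**Conditions under which compression is harmless.** The closest work is by Veraart [13], from whom we take the comparison of default sets by inclusion. She derives necessary conditions for harm. In particular, compression is harmless if no participant defaults or if recovery rates are zero. Schuldenzucker and Seuken [12] give sufficient conditions for a Pareto improvement, and Veraart and Zhang [14] give sufficient conditions for post-trade netting to reduce systemic risk. Capponi et al. [4] compare networks by majorization. We know of no earlier condition that is both necessary and sufficient for a compression to be harmless for all endowments.

### 1.2 Our contribution

Our question is: "Which debts can be cancelled, without knowing the endowments, with no risk of causing a default?"

We allow negative endowments, which [5, 8] use for obligations to parties outside the market. The operator may know that certain banks are guaranteed against default. We call a network *regular* if every other bank has $0<\alpha_i\le\beta_i$ or $\beta_i=0$. This includes networks without default costs.

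In Section 3 we characterize the safe compressions of regular networks. If a compression can do harm at all, it does so in a scenario where only one bank would otherwise fail. If clearing is proportional or no bank is guaranteed, the criterion is simple. Imagine that a bank fails with its cancelled claims as its only assets. Each of its unguaranteed creditors must have at least as much cancelled as it would collect in that failure.

In Section 4 we compute a largest safe compression of a regular network in two cases. Under proportional clearing we use a linear program. If $\beta_i=1$ for all $i$ and no bank is guaranteed, then, for any priorities, it suffices to clear the market with all endowments set to zero.

In Section 5 we show the limits of these results. Combining priorities with default costs makes the optimization problem inapproximable. Recognizing safe compressions is coNP-hard with a single irregular bank, and also when only nonnegative endowments count.

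In Section 6 we study random markets with the parameters of the synthetic experiments in [5], as well as much sparser ones. For large $n$, with high probability, our linear program solves the default-minimization problem of [5] for all nonnegative endowments without reading them.

Proofs of statements marked (⋆) are in the appendix.

## 2 Preliminaries

A *network* $M$ has a set $N$ of $n$ banks, liabilities $L_{ij}\ge0$ from $i$ to $j$ with $L_{ii}=0$, and recovery rates $\alpha,\beta\in[0,1]^N$. It has *no default costs* if all rates equal $1$. A pair $(i,j)$ with $L_{ij}>0$ is an *arc*. We write
$$L_i=\sum_jL_{ij},\qquad K_i=\sum_jL_{ji},\qquad \nu_i=K_i-L_i .$$
Bank $i$ is a *net debtor* if $\nu_i<0$ and a *net creditor* if $\nu_i>0$.

The network also marks each bank as *fragile* or *guaranteed*. An arc is fragile if both its ends are. A *scenario* is an endowment vector $e\in\mathbb R^N$ with $e_i\ge L_i$ for each guaranteed bank $i$. The resulting market is $M(e)$.

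**Priority-proportional clearing.** The creditors of bank $i$ are partitioned into groups $g_i^1,g_i^2,\dots$, which are paid in this order, proportionally within each group. Let $0\le X\le L$ be a matrix of debts, and put $X_i^\ell=\sum_{j\in g_i^\ell}X_{ij}$. If $i$ distributes an estate $y\in\mathbb R$, then creditor $j\in g_i^\ell$ receives
$$\operatorname{pay}_{ij}(X,y)=X_{ij}\cdot\min\Big\{1,\ \frac{(y-\sum_{h<\ell}X_i^h)^+}{X_i^\ell}\Big\},$$
read as $0$ if $X_{ij}=0$. It loses $\operatorname{loss}_{ij}(X,y)=X_{ij}-\operatorname{pay}_{ij}(X,y)$. Clearing is *proportional* if no bank has more than one group.

A bank $i$ that receives $R$ in total *defaults* if $e_i+R$ is less than its total debt. It then distributes the estate $\alpha_ie_i+\beta_iR$. Otherwise it pays in full. A *clearing vector* is a vector of payments obeying these rules.

**Lemma 1.**

1. *The function $\operatorname{loss}_{ij}(X,y)$ is nonincreasing in $y$ and nondecreasing in $X$.*
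2. *Let $y,z\ge0$ and $X'_{ij}=\operatorname{loss}_{ij}(X,y)$ for all $j$. Then $\operatorname{loss}_{ij}(X,y+z)=\operatorname{loss}_{ij}(X',z)$.*

*Proof.* The loss is $X_{ij}$ times one minus the minimum above. This minimum is nondecreasing in $y$ and nonincreasing in $X$, which gives (1). Paying $y$ removes some initial groups and scales the next group by a common factor. The proportions in each remaining group are unchanged, so a further amount $z$ is shared in the same way under $X$ and $X'$. ∎

**Compressions.** A *compression* is a matrix $0\le C\le L$ with $\sum_jC_{ij}=\sum_jC_{ji}=:C_i$ for all $i$. Its *volume* is $\sum_iC_i$. The network $M-C$ has liabilities $L-C$, with the same rates and priorities.

It is convenient to describe clearing by losses. Suppose that the amounts left unpaid in $M(e)-C$ are $s=(s_{ij})$, and let $s_{*i}=\sum_ks_{ki}$. Bank $i$ receives $K_i-C_i-s_{*i}$ and owes $L_i-C_i$. So it defaults if and only if
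$$s_{*i}>e_i+\nu_i. \tag{1}$$
Define
$$y_i(s)=\alpha_ie_i+\beta_i(K_i-s_{*i}),\qquad f^C_{ij}(y)=\operatorname{loss}_{ij}(L-C,\ y-\beta_iC_i).$$
Let $\Psi^C(s)_{ij}=f^C_{ij}(y_i(s))$ if (1) holds, and $\Psi^C(s)_{ij}=0$ otherwise. The clearing vectors are the matrices $L-C-s$ with $\Psi^C(s)=s$. Neither (1) nor $y_i$ depends on $C$.

The map $\Psi^C$ is monotone on the box $[0,L]$. By the Knaster–Tarski theorem it has a least fixed point $s^C$, and $s^C\le s$ whenever $\Psi^C(s)\le s$. This fixed point gives the maximal clearing vector, which has the fewest defaults. Let $\mathcal D(C,e)$ be its set of defaulting banks. A guaranteed bank never satisfies (1).

**Safety.** A compression $C$ is *safe* if $\mathcal D(C,e)\subseteq\mathcal D(0,e)$ for every scenario $e$. It is *safe for nonnegative endowments* if this holds for every scenario $e\ge0$. The network is *regular* if each fragile bank satisfies
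$$0<\alpha_i\le\beta_i\quad\text{or}\quad\beta_i=0. \tag{2}$$

> **Maximum Safe Compression**
>
> **Input:** A network $M$ with rational data.
>
> **Task:** Find a safe compression of maximum volume.

**Example 1.** Bank $a$ owes $2$ to each of $b$ and $c$. Bank $b$ owes $2$ to $a$, and $c$ owes $1$ to $a$. All banks are fragile, clearing is proportional, and there are no default costs. Let $(e_a,e_b,e_c)=(0,2,-\frac12)$. Bank $a$ is short by $1$. Without compression, $c$ loses $\frac12$ and survives. If both cycles are cancelled as far as possible, then $c$ loses $1$ and defaults. If instead all recovery rates equal some $\beta$, Theorem 2 below shows that this compression is safe exactly when $\beta\le\frac23$.

## 3 Characterization of Safe Compressions

### 3.1 Reduction to a single failure

Put $Y_i=\alpha_iL_i+(\beta_i-\alpha_i)K_i$. In this section we prove the following result.

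**Theorem 1.** *For a compression $C$ of a regular network, the following are equivalent and can be decided in polynomial time.*

- *(a) $C$ is safe.*
- *(b) $|\mathcal D(C,e)|\le|\mathcal D(0,e)|$ in every scenario.*
- *(c) In every scenario, $s^C_{ij}\le s^0_{ij}$ for all $i$ and all fragile $j$.*
- *(d) $f^C_{ij}(y)\le f^0_{ij}(y)$ for every fragile arc $(i,j)$ and every $y<Y_i$.*

*Proof.* By (1), (c) implies (a), and clearly (a) implies (b). Note also that if $\beta_i=0$, then $f^C_{ij}\le f^0_{ij}$ everywhere by Lemma 1(1).

**(d) implies (c).** Fix a scenario. Let $s$ agree with $s^0$ on arcs entering fragile banks and with $L$ on the other arcs. It suffices to show that $\Psi^C(s)\le s$.

The same banks satisfy (1) under $s$ and $s^0$, and $y_i(s)=y_i(s^0)$ for fragile $i$. So we need only consider a fragile arc $(i,j)$ with $i\in\mathcal D(0,e)$. For such an arc we must show that $f^C_{ij}(y)\le f^0_{ij}(y)$ at $y=y_i(s^0)$, and we may assume $\beta_i>0$. Let $R=K_i-s^0_{*i}\le K_i$. Since $e_i+R<L_i$, condition (2) gives
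$$y=\alpha_i(e_i+R)+(\beta_i-\alpha_i)R<Y_i .$$
Hence (d) applies.

**(b) implies (d).** Suppose that $f^C_{ij}(y)>f^0_{ij}(y)$ for a fragile arc $(i,j)$ and some $y<Y_i$. Then $\beta_i>0$, so $\alpha_i>0$. Consider the scenario
$$e_i=\frac{y-\beta_iK_i}{\alpha_i},\qquad e_j=f^0_{ij}(y)-\nu_j,\qquad e_k=L_k\ \text{ for }k\ne i,j. \tag{3}$$
We have $e_i+\nu_i=(y-Y_i)/\alpha_i<0$, so $i$ defaults with or without compression.

Let $s_{ik}=f^0_{ik}(y)$ for all $k$, and let the other entries of $s$ be zero. Then only $i$ satisfies (1), and $y_i(s)=y$. So $s$ is a fixed point of $\Psi^0$, and $\mathcal D(0,e)=\{i\}$.

After compression, $y_i(s^C)\le y$, and therefore $s^C_{ij}\ge f^C_{ij}(y)>e_j+\nu_j$. Both $i$ and $j$ default, so (b) fails.

**Running time.** The two functions in (d) are continuous and piecewise linear. Each has at most two breakpoints and is constant to the left of them. It suffices to compare the functions at $Y_i$ and at the breakpoints below $Y_i$. ∎

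### 3.2 The set-off test

We say that $C$ passes the *set-off test* if
$$C_{ij}\ \ge\ \operatorname{pay}_{ij}(L,\beta_iC_i)\qquad\text{for every fragile arc }(i,j). \tag{4}$$
Compression removes $\beta_iC_i$ from the estate of bank $i$. The test asks that each fragile creditor be compensated for its share of this amount.

**Theorem 2.** *Suppose that all banks are fragile or that clearing is proportional. Then every compression that passes the set-off test is safe. If the network is regular, the converse also holds.*

*Proof.* Fix a fragile arc $(i,j)$ and put $t=\beta_iC_i$. Since $f^C_{ij}(t)=L_{ij}-C_{ij}$, inequality (4) says that $f^C_{ij}(t)\le f^0_{ij}(t)$.

Suppose that $C$ passes the test. We show that $f^C_{ij}(y)\le f^0_{ij}(y)$ for all real $y$. Safety then follows as in the proof that (d) implies (c), which used regularity only to bound $y$. For $y\le t$ we have $f^C_{ij}(y)=f^C_{ij}(t)\le f^0_{ij}(t)\le f^0_{ij}(y)$. Now let $y>t$.

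**Case A: all banks are fragile.** Let $X'_{ik}=\operatorname{loss}_{ik}(L,t)$. The test gives $X'_{ik}\ge L_{ik}-C_{ik}$ for every $k$. By Lemma 1,
$$f^0_{ij}(y)=\operatorname{loss}_{ij}(X',y-t)\ge\operatorname{loss}_{ij}(L-C,y-t)=f^C_{ij}(y).$$

**Case B: clearing is proportional.** If $C_{ij}=L_{ij}$, then $f^C_{ij}=0$. Otherwise $t\le C_i<L_i$, and
$$f^0_{ij}(y)=f^0_{ij}(t)\Big(1-\frac{y-t}{L_i-t}\Big)^+\ge f^C_{ij}(t)\Big(1-\frac{y-t}{L_i-C_i}\Big)^+=f^C_{ij}(y).$$

Conversely, let $C$ be safe and the network regular. Inequality (4) is trivial if $\beta_i=0$ or $C_i=L_i$. Otherwise
$$Y_i-t=\alpha_i(L_i-C_i)+(\beta_i-\alpha_i)(K_i-C_i)>0,$$
and (4) is condition (d) at $y=t$. ∎

The test does not involve $\alpha$, and the choice $\alpha=\beta$ is always regular. So in both cases of Theorem 2, and for any $\beta$, the test describes exactly the compressions that are safe for every $\alpha$.

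### 3.3 Nonnegative endowments

Negative endowments are not always needed to force the test. The next statement applies, for instance, when every fragile bank owes enough to a guaranteed outside creditor.

**Proposition 1.** *Suppose that clearing is proportional, there are no default costs, and every fragile bank is a net debtor. Then a compression is safe for nonnegative endowments if and only if it passes the set-off test.*

*Proof.* The test is sufficient by Theorem 2. Suppose it fails on $(i,j)$, so that $C_{ij}<C_iL_{ij}/L_i$. Take $y=K_i$. Then $C_i\le y<L_i=Y_i$, and
$$f^C_{ij}(y)=|\nu_i|\,\frac{L_{ij}-C_{ij}}{L_i-C_i}>|\nu_i|\,\frac{L_{ij}}{L_i}=f^0_{ij}(y).$$
In scenario (3), the compression causes the default of $j$. This scenario is nonnegative, because $e_i=0$ and $\nu_j<0$. ∎

## 4 Algorithms for Finding a Maximum Safe Compression

Under proportional clearing the set-off test is linear in $C$. This leads to the following program.
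$$\begin{array}{rll}
\max&\sum_iC_i\\[2pt]
\text{s.t.}&\sum_jC_{ij}=\sum_jC_{ji}=C_i&\text{for all } i,\\[2pt]
&0\le C_{ij}\le L_{ij}&\text{for all } i,j,\\[2pt]
&C_{ij}\ge\beta_i\dfrac{L_{ij}}{L_i}\,C_i&\text{for all fragile arcs }(i,j).
\end{array}\tag{LP:Safe}$$

**Theorem 3.** *Maximum Safe Compression can be solved in polynomial time for regular networks in each of the following cases.*

- *(a) Clearing is proportional. The safe compressions are then the feasible solutions of (LP:Safe).*
- *(b) All banks are fragile and $\beta_i=1$ for all $i$. The safe compressions are then the clearing vectors of $M(0)$. The maximal one, $C^\star$, satisfies $\mathcal D(C^\star,e)\subseteq\mathcal D(C,e)$ for every safe $C$ and every $e$.*

*Proof.* Part (a) follows from Theorem 2.

In case (b), both sides of (4) sum over $j$ to $C_i$. So $C$ is safe if and only if $C_{ij}=\operatorname{pay}_{ij}(L,C_i)$ on every arc, which says that $C$ is a clearing vector of $M(0)$. Moreover, every clearing vector of $M(0)$ is a compression. Indeed, no bank pays more than it receives, and total payments equal total receipts, so each bank pays exactly what it receives.

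The coordinate-wise maximal priority-proportional clearing vector can be computed in polynomial time ([5, Theorem 2], see also [3]). This gives $C^\star$.

If $C$ is safe, then $C\le C^\star$, and Lemma 1(2) gives
$$\operatorname{loss}_{ij}(L-C,\ C^\star_i-C_i)=\operatorname{loss}_{ij}(L,C_i^\star)=L_{ij}-C^\star_{ij}.$$
Thus $C^\star-C$ passes the set-off test in $M-C$, and Theorem 2 yields the inclusion. ∎

The right-hand side of (4) grows with $\beta_i$, so $C^\star$ remains safe for all recovery rates. An operator who knows only the liabilities and priorities can always apply it.

On the other hand, a safe compression can save a bank under nonnegative endowments only if there are default costs or guarantees.

**Corollary 1.** *Suppose that all banks are fragile and there are no default costs. If $C$ is safe, then $\mathcal D(C,e)=\mathcal D(0,e)$ for all $e\ge0$.*

*Proof.* Here (4) holds with equality. By Lemma 1(2), $f^C_{ij}(y)=f^0_{ij}(y)$ for $y\ge C_i$. Since $s^C\le L-C$ and $e\ge0$, we have $y_i(s^C)\ge C_i$. So $s^C$ is a fixed point of $\Psi^0$. This gives $s^0\le s^C$ and hence $\mathcal D(0,e)\subseteq\mathcal D(C,e)$. ∎

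## 5 Computational Intractability of Finding and Recognizing Safe Compressions

Theorem 3 handles default costs without priorities, and priorities without costs on incoming payments. A reduction from 3-SAT shows that the combination is hard.

**Theorem 4 (⋆).** *Fix a rational $\beta\in(0,1)$. Maximum Safe Compression is NP-hard to approximate within a factor of $2^n$. This holds even if all banks are fragile, all recovery rates equal $\beta$, and each bank has at most two priority groups.*

Two reductions from Partition show that Proposition 1 and Theorem 1 do not tolerate even one exceptional bank.

**Theorem 5 (⋆).** *Each of the following is coNP-hard under proportional clearing with one guaranteed bank:*

- *(a) deciding whether a given compression is safe for nonnegative endowments, even if there are no default costs and all fragile banks but one are net debtors;*
- *(b) deciding whether a given compression is safe, even if all fragile banks but one satisfy (2).*

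## 6 Optimal Compression in Random Markets

Call a compression *perfect* if every remaining debt runs from a net debtor to a net creditor. In the language of [6], it leaves no excess.

**Observation 1.** *If $C$ is perfect, then $\mathcal D(C,e)\subseteq\mathcal D(C',e)$ for every compression $C'$ and every scenario $e\ge0$. Moreover, every compression whose volume is at least that of $C$ is perfect.*

*Proof.* In $M-C$, each bank has no debts or no claims. A bank without debts is solvent when $e\ge0$. A bank without claims defaults only if $e_i+\nu_i<0$, and by (1) it then defaults under every compression.

After any compression, a net debtor $i$ owes $|\nu_i|$ plus the total of its remaining claims. So the remaining debt is at least $\sum_{\nu_i<0}|\nu_i|$. Equality holds exactly when net debtors hold no claims and no other bank has debts, that is, when the compression is perfect. ∎

Fix a probability distribution on an interval $(0,h]$. In a *random network*, the entries $L_{ij}$ with $i\ne j$ are independent. Each is drawn from this distribution with probability $p=p(n)$ and is zero otherwise. "With high probability" means with probability tending to $1$ as $n\to\infty$.

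**Theorem 6.** *For each such distribution and each $\bar\beta\in[0,1)$ there is a constant $\kappa$ with the following property. If $\kappa(\log n)/n\le p\le1/2$, then with high probability:*

- *(a) there is a perfect compression $C\ge\bar\beta L$;*
- *(b) under proportional clearing with all $\beta_i\le\bar\beta$, every optimal solution of (LP:Safe) is safe and, in every scenario $e\ge0$, minimizes the number of defaults over all compressions.*

The synthetic markets of [5] use $p=0.2$, liabilities uniform in $[100,1000]$ and $\beta\le0.9$. These parameters are in the range of the theorem.

*Proof.* A compression $C\ge\bar\beta L$ is feasible for (LP:Safe), because $C_i\le L_i$. So (b) follows from (a), Theorem 2 and Observation 1. It remains to prove (a).

Let $d=np$, $\mu=\mathbb EL_{ij}$ for $i\ne j$, and $\sigma^2=\operatorname{Var}\nu_i$. Then $n\mu=\Theta(d)$, and $\sigma^2=\Theta(d)$ because $p\le\frac12$. We take $\kappa\ge1$, and no constant below depends on $\kappa$. For sets of banks, write
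$$L(S,T)=\sum_{i\in S,\,j\in T}L_{ij},\qquad w(S)=\sum_{i\in S}|\nu_i| .$$
Let $P$ be the set of net debtors and $Q$ the set of net creditors. Let $P^*\subseteq P$ and $Q^*\subseteq Q$ consist of their members with $|\nu_i|\ge\sigma/2$.

**Claim 1.** *There is a constant $c$ such that, for large $\kappa$, with high probability:*

1. *the spectral norm of $L-\mathbb EL$ is at most $c\sqrt d$;*
2. *$|\nu_i|\le c\sqrt{d\log n}$ for all $i$;*
3. *$L(\{i\},Q^*)\ge n\mu/10$ and $L(P^*,\{i\})\ge n\mu/10$ for all $i$.*

*Proof.* We use the following bound [2, Corollary 3.12 and Remark 3.13]. Let $Z$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered and at most $h$ in absolute value. Let $v=\max_i\sum_j\mathbb EZ_{ij}^2$. Then, for a universal constant $c_0$ and all $t\ge0$,
$$\Pr\big(\|Z\|\ge4\sqrt v+t\big)\le m\exp\big(-t^2/(c_0h^2)\big).$$
Apply this to the symmetric $2n\times2n$ matrix whose off-diagonal blocks are $L-\mathbb EL$ and its transpose. We have $v\le h^2d$, and $t=h\sqrt{2c_0\log n}$ gives part 1.

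Each $\nu_i$ has mean zero and is a sum of $2(n-1)$ independent terms bounded by $h$. Since $d\ge\log n$, Bernstein's inequality and a union bound give part 2.

For part 3, note that $\sigma\to\infty$. By the central limit theorem, $\Pr(\nu_j\ge\sigma)\to q$, where $q>0.158$ is the standard normal tail at $1$. For $j\ne k$, dropping the terms $L_{jk}$ and $L_{kj}$ makes $\nu_j$ and $\nu_k$ independent and changes each by at most $h$. Hence $\Pr(\nu_j\ge\sigma,\ \nu_k\ge\sigma)\to q^2$. By Chebyshev's inequality, with high probability at least $0.15n$ banks have $\nu_j\ge\sigma$.

Let $Q_i$ be the set of banks whose net position is at least $3\sigma/4$ in the network with bank $i$ deleted. The deletion changes each net position by at most $h$, and $h\le\sigma/4$ for large $n$. So $Q_i\subseteq Q^*$, and with high probability $|Q_i|\ge0.14n$ for all $i$ simultaneously.

The set $Q_i$ is independent of row $i$ of $L$. Conditioning on $Q_i$ and using a Chernoff bound, we get, for large $\kappa$,
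$$\Pr\big(|Q_i|\ge0.14n\ \text{ and }\ L(\{i\},Q_i)<n\mu/10\big)\le e^{-\Omega(d)}\le n^{-2}.$$
A union bound proves the first inequality of part 3. The second follows by transposing $L$. ◁

Assume that the conclusions of the claim hold. Since $\mathbb EL$ is symmetric and $\nu=(L^{\mathsf T}-L)\mathbf 1$, part 1 gives $\|\nu\|_2\le2c\sqrt{dn}$. For disjoint $S$ and $T$ it also gives
$$\big|L(S,T)-\mu|S||T|\big|\le c\sqrt{d|S||T|}. \tag{5}$$

**A flow problem.** We look for a flow $X$ on the arcs from $P$ to $Q$, with capacities $(1-\bar\beta)L_{ij}$. Each $i\in P$ must send $|\nu_i|$, and each $j\in Q$ must receive $\nu_j$. Given such a flow, $C=L-X$ proves (a).

Suppose there is none. By the max-flow min-cut theorem, some $S\subseteq P$ and $U\subseteq Q$ satisfy
$$w(P\setminus S)+(1-\bar\beta)L(S,U)+w(Q\setminus U)<w(P)=w(Q).$$
Transposing $L$ preserves the conclusions of the claim and exchanges the roles of $S$ and $U$. So we may assume $|S|\le|U|$. The inequality can be rewritten as
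$$(1-\bar\beta)L(S,U)+w(Q\setminus U)<w(S), \tag{6}$$
and in particular $S\ne\emptyset$.

Let $T=Q^*\setminus U$. By (6), $|T|\sigma/2<w(S)$. Bounding $w(S)$ by Cauchy–Schwarz and by part 2 of the claim, we obtain
$$|T|\le c'\min\big\{\sqrt{n|S|},\ |S|\sqrt{\log n}\big\}$$
for a constant $c'\ge1$. Put $\varepsilon=(40c')^{-2}$ and let $n$ be large.

**Case A: $|S|\le\varepsilon n$.** Then $|T|\le n/40$. By (5) and $\log n\le d$,
$$L(S,T)\le|S|\big(n\mu/40+c\sqrt{c'}\,d^{3/4}\big)\le|S|\,n\mu/20 .$$
Part 3 of the claim now gives $L(S,U)\ge L(S,Q^*)-L(S,T)\ge|S|\,n\mu/20$.

**Case B: $|S|>\varepsilon n$.** Then $\varepsilon n<|U|<|S|/\varepsilon$. By (5),
$$L(S,U)\ge|S|\big(\varepsilon n\mu-c\sqrt{d/\varepsilon}\big)\ge|S|\,\varepsilon n\mu/2 .$$

In both cases $L(S,U)\ge|S|\,\varepsilon n\mu/2$. Together with (6) and part 2 of the claim, this gives
$$(1-\bar\beta)\,\varepsilon n\mu/2<c\sqrt{d\log n}\le cd/\sqrt\kappa .$$
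Since $n\mu=\Theta(d)$, this is false for large $\kappa$. ∎

## 7 Summary and Future Directions

We have characterized the compressions of a regular network that never cause a default, and shown that they can be recognized in polynomial time. A largest one can be found efficiently under proportional clearing, while priorities combined with default costs make the problem inapproximable. In the random markets of Theorem 6, with high probability, an operator loses nothing by insisting on safety or by not knowing the nonnegative endowments.

Several questions remain. What is the smallest $p$ for which Theorem 6 holds, and is there an analogue for heavy-tailed liabilities? The reductions for Theorem 5 use large numbers. Do the restricted problems stated there become tractable when liabilities are small integers? Finally, what is the least capital, handed out in advance, that makes a given unsafe compression harmless?

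## Appendix A. Omitted Proofs from Section 5

We use two NP-hard problems [9]. In 3-SAT we ask whether a set of clauses, each with at most three literals, is satisfiable. In Partition we are given positive integers $a_1,\dots,a_m$ with even sum $2T$. We ask whether some $S\subseteq\{1,\dots,m\}$ has $a(S):=\sum_{k\in S}a_k=T$.

### A.1 Proof of Theorem 4

Take a 3-SAT formula with $m$ clauses. Put $h=\lceil3/\beta\rceil$ and $B=\lceil\beta h/(1-\beta)\rceil$, so that $\beta(B+h)\le B$. Create banks $z$ and $z'$, a bank for each clause, a bank for each literal, and a bank $u_x$ for each variable $x$. The liabilities are as follows.

| Debtor | First priority group | Second priority group |
|---|---|---|
| $z$ | $B+h$ to each clause | $H$ to $z'$ |
| $z'$ | $H$ to $z$ | none |
| a clause | $B$ to $z$ | $h$ to each of its literals |
| a literal of $x$ | $1$ to $u_x$ | $mh$ to $z$ |
| $u_x$ | $1$ to $z$ | none |

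Let $W$ be the sum of all liabilities except the two between $z$ and $z'$, and set $H=2^n\lceil3W/\beta\rceil$. By Theorem 2, a compression is safe exactly when it passes the set-off test.

**Claim 2.** *If the formula is satisfiable, some safe compression has volume at least $2H$.*

*Proof.* Cancel all debts of $z$ and $z'$. Each clause cancels $B$ towards $z$ and $h$ towards one true literal. A literal of $x$ with cancelled claims $t>0$ cancels $1$ towards $u_x$ and $t-1$ towards $z$. In that case $u_x$ cancels its debt too.

At most one literal of each variable is used. So flow is conserved at every bank other than $z$, and hence also at $z$.

At every bank $i$, the cancelled amounts are at least $\operatorname{pay}_{ij}(L,\beta C_i)$. For a clause this follows from $\beta(B+h)\le B$. For every other bank the cancelled amounts equal $\operatorname{pay}_{ij}(L,C_i)$. ◁

**Claim 3.** *If the formula is unsatisfiable, every safe compression has volume less than $3W/\beta$.*

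*Proof.* Let $C$ be safe, and suppose that $\beta C_z\ge m(B+h)$. By the test, all debts of $z$ to the clauses are cancelled. Each clause then cancels at least $h$ towards its literals, and so at least $h/3\ge1/\beta$ towards one of them.

By the test, this literal cancels its whole debt to the corresponding bank $u_x$. Since $u_x$ owes only $1$, this cannot happen for both literals of $x$. The chosen literals are therefore consistent and satisfy the formula, a contradiction.

Thus $C_z<m(B+h)/\beta\le W/\beta$. Each of the two arcs between $z$ and $z'$ carries at most $C_z$, and the other arcs carry at most $W$ in total. ◁

Since $2H/2^n>3W/\beta$, a $2^n$-approximation decides satisfiability. ∎

### A.2 Proof of Theorem 5

In both parts we build, from a Partition instance, a compression that fails the relevant notion of safety exactly when a partition exists. The banks $1,\dots,m$ are called *items*, and $r$ is the only guaranteed bank.

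**Reduction for (a).** The other banks are $z$ and $b$. There are no default costs. For each item $k$ let $L_{zk}=a_k$ and $L_{kb}=2a_k$, and let
$$L_{bz}=2T,\qquad L_{zb}=2T+1,\qquad L_{zr}=2T-1,\qquad L_{br}=T+1 .$$
Then $L_z=6T$, $\nu_z=-4T$, $\nu_k=-a_k$ and $\nu_b=3T$. The compression $C$ cancels $a_k$ along each cycle $(z,k,b)$.

Fix $e\ge0$. In $M-C$, neither $z$ nor any item holds a claim. If one of them defaults, it has $e_i+\nu_i<0$ and defaults in $M(e)$ too. So only $b$ can be a new default.

Put $\tau=(4T-e_z)^+$, $t_k=(a_k-e_k)^+$ and $S=\{k:t_k>0\}$. In $M(e)-C$, bank $b$ loses
$$\Lambda'=\tau\,\frac{2T+1}{4T}+\sum_{k\in S}t_k\ \le\ 2T+1+a(S).$$
If $b$ pays in full in $M(e)$, then $z$ is short by $\tau$, and each $k\in S$ is short by $t_k+\tau a_k/(6T)$. In that case $b$ loses
$$\Lambda\ \ge\ \tau\,\frac{2T+1+a(S)}{6T}+\sum_{k\in S}t_k ,$$
with equality if the items outside $S$ are solvent.

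Suppose that $b$ is a new default. Then $\Lambda\le e_b+3T<\Lambda'$. From $\Lambda<\Lambda'$ we get $a(S)<T+\frac12$. From $3T<\Lambda'$ we get $a(S)>T-1$. Hence $a(S)=T$.

Conversely, let $a(S)=T$. Set $e_z=e_r=0$ and $e_b=\frac23$. Set $e_k=0$ for $k\in S$ and $e_k=2a_k$ for the other items. Then $\Lambda=3T+\frac23$ and $\Lambda'=3T+1$. So $b$ is solvent in $M(e)$ and defaults in $M(e)-C$.

**Reduction for (b).** The other banks are $v$ and $b$. Items have $\alpha_k=\beta_k=0$. Bank $v$ has $\alpha_v=1$ and $\beta_v=\frac12$. All other rates are $1$, so only $v$ violates (2).

Put $\lambda=T+\frac12$ and $\delta=1/(2\lambda+2)$. The compression $C$ leaves the liabilities
$$L_{kv}=2a_k,\qquad L_{vb}=\lambda$$
untouched. It fully cancels the remaining ones, which are
$$L_{rk}=L_{kb}=\delta a_k,\qquad L_{br}=2\delta T,\qquad L_{vr}=L_{rv}=1 .$$

Items hold claims only on $r$. So the set $S$ of defaulting items is the same with and without compression, and every set $S$ arises in some scenario. Defaulting items pay nothing.

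Bank $v$ therefore loses $2a(S)$ in both markets, and it defaults in both or in neither. Put $R=4T+1-2a(S)$ and $y=e_v+R/2$, so that $y=y_v(s^0)=y_v(s^C)$. Bank $v$ defaults exactly when $e_v+R<\lambda+1$, that is, when
$$y<a(S)-T+1. \tag{7}$$

Only $b$ can be a new default. Its endowment is arbitrary and does not affect its losses. So $C$ is unsafe if and only if it increases the loss of $b$ in some scenario. This requires $v$ to default, and the increase is then $\varphi(y)-\delta a(S)$, where
$$\varphi(y)=f^C_{vb}(y)-f^0_{vb}(y)=\big(\lambda-(y-\tfrac12)^+\big)^+-\lambda\Big(1-\frac{y^+}{\lambda+1}\Big)^+ .$$
The function $\varphi$ vanishes for $y\le0$, and its maximum is $\varphi(\frac12)=\delta\lambda$.

If the increase is positive, then $y>0$ and $a(S)<\lambda$. With (7), this gives $a(S)=T$. Conversely, if $a(S)=T$, choose $e_v$ so that $y=\frac12$. Then (7) holds and the increase is $\delta/2>0$. ∎
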